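# An Approximation Scheme for a Loading Problem with Bounded Pallet Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the loading problem of Moonen and Spieksma (2006), which asks for a partition of an $n$-vertex permutation graph into a minimum number of cliques of size at most $B$. The problem is NP-hard for every fixed $B\ge 6$, and the known approximation guarantees tend to 2 as $B$ grows. We give a deterministic $(1+\varepsilon)$-approximation algorithm with running time $2^{O(B^4\varepsilon^{-3}\log^2(2B/\varepsilon))}\,n^{O(1)}$. For every fixed $B$ this is an efficient polynomial-time approximation scheme, and it needs no bound on the clique width. For fixed $B$, the scheme extends to mutual exclusion scheduling on interval graphs and to minimizing total pallet area. We also show that some restriction on $B$ is needed: if $B$ is part of the input, there is no approximation scheme unless every problem in NP can be solved in quasi-polynomial time.

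*Key words*: approximation schemes; column generation; permutation graphs; mutual exclusion scheduling

## 1. Introduction

Let $S$ be a set of $n$ distinct points in the plane, called *items*. For different items $i$ and $j$, write $i\prec j$ if $x_i\le x_j$ and $y_i\le y_j$. A *chain* is a set of pairwise comparable items. Given an integer $B$, a *pallet* is a chain with at most $B$ items. The *loading problem* is to partition $S$ into a minimum number of pallets. We denote this number by OPT.

The comparability graphs of planar point sets are the permutation graphs, and chains are their cliques (Golumbic 1980). Without the bound $B$, the problem is solved by the theorem of Dilworth (1950). With the bound, it is NP-hard for each fixed $B\ge6$ (Jansen 2003). We ask how close to OPT a polynomial-time algorithm can come.

### 1.1. Motivation

Moonen and Spieksma (2006) met the problem at a manufacturer of storage systems. The coordinates are the lengths and widths of boxes, a box may only rest on a box that is at least as large in both directions, and the height of a truck gives $B=12$. They proposed two exact algorithms. One exploits bounded clique width and requires few distinct lengths. The other is a branch-and-price algorithm for the set-partitioning formulation, whose LP bound was close to OPT in their experiments.

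Neither approach gives near-optimal solutions in polynomial time on all instances. Permutation graphs have unbounded clique width, and the LP bound can be weak. For example, a chain of $B+1$ items needs two pallets but has LP value $(B+1)/B$, and incomparable copies of it give arbitrarily large instances with the same ratio.

The obstruction in this example is local. We show that for fixed $B$ every significant obstruction is local. After blocks of boundedly many consecutive items have been treated integrally, linear programming handles the remaining interactions with arbitrarily small loss.

### 1.2. Related Work

The loading problem is equivalent to mutual exclusion scheduling (Baker and Coffman 1996) with $B$ processors and a permutation graph as conflict graph. For interval conflict graphs, this scheduling problem is NP-hard for each fixed $B\ge4$ (Bodlaender and Jansen 1995). For fixed $B$, partitioning into cliques of size at most $B$ is polynomially solvable on graphs of bounded clique width (Espelage et al. 2001).

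Shum and Trotter (1996) study the problem for arbitrary partial orders. Moonen and Spieksma (2008) add weights that do not decrease along the order, and charge each chain its largest weight. They prove that this problem is APX-hard for general orders and give a 2-approximation.

For unit weights, cutting the chains of a Dilworth partition into pallets gives the ratio $2-1/B$. The set-cover algorithm of Duh and Fürer (1997) gives $1+\frac12+\dots+\frac1B-\frac12$, which is better for small $B$. Approximation schemes for the weighted scheduling problem are known when the conflict graph is a tree, or is bipartite and $B$ is fixed (Bampis et al. 2009). We know of no earlier scheme for permutation graphs for any $B\ge3$.

Our scheme uses four classical ideas: linear grouping (Fernandez de la Vega and Lueker 1981), portals in a recursive dissection (Arora 1998), solving a configuration LP through its pricing problem (Karmarkar and Karp 1982), and rounding a basic solution (as in Lenstra et al. 1990). Our lower bound relies on the monotone expanders of Bourgain and Yehudayoff (2013). Its other ingredients are credited where they are used.

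### 1.3. Outline

We prove the following results.

- The loading problem, and mutual exclusion scheduling on interval graphs, can be approximated within $1+\varepsilon$ in time $2^{O(B^4\varepsilon^{-3}\log^2(2B/\varepsilon))}n^{O(1)}$ (Theorem 1).
- For fixed $B$, the weighted problem of Moonen and Spieksma (2008) has an approximation scheme on planar point sets (Theorem 2).
- If $B$ is part of the input, the loading problem cannot be approximated within some constant $1+\varepsilon_0$, even in quasi-polynomial time, unless all of NP can be solved in quasi-polynomial time (Theorem 3).

Quasi-polynomial means $2^{(\log n)^{O(1)}}$, and logarithms are binary. Section 2 develops the scheme, Section 3 proves the lower bound, and Section 4 concludes.

## 2. An Approximation Scheme

### 2.1. Problem Formulation

We allow a slightly more general input. The items are $1,\dots,n$. Item $i$ has integers $a_i\le b_i$ in $\{1,\dots,2n\}$ and a rational weight $w_i\in[0,1]$. The order is
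$$i\prec j\iff i<j\ \text{ and }\ b_i<a_j. \tag{1}$$
This relation is transitive. A pallet costs the weight of its largest item, and we minimize total cost.

To obtain the loading problem, number the points in lexicographic order, let $a_i=b_i$ be the lexicographic rank of $(y_i,i)$, and put $w_i=1$. For an interval graph, let $[a_i,b_i]$ be the intervals, numbered by left endpoint. The chains of (1) are then its independent sets.

**Definition 1.** A *linking* consists of a *level* $\ell(i)\in\{1,\dots,B\}$ for each item and a set of *links* $(i,j)$ with $i\prec j$ and $\ell(j)=\ell(i)+1$. Each item is the tail of at most one link and the head of at most one link. The *profit* is the total weight of the tails. The level of a link is the level of its tail.

The paths of a linking are pallets, and their total cost is $\sum_iw_i$ minus the profit. Every partition into pallets arises in this way. It therefore suffices to approximate the maximum profit $W^*$ with small additive error.

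### 2.2. Gates

**Definition 2.** A *gate* is a triple $(t,g,\ell)$, consisting of a position, a threshold, and a level. Item $i$ may *send* to it if $i\le t$, $b_i\le g$, and $\ell(i)=\ell$. Item $j$ may *receive* from it if $j>t$, $a_j>g$, and $\ell(j)=\ell+1$.

Any sender of a gate can be linked to any of its receivers, so only their numbers matter. The next lemma reroutes the links that cross one position through few gates.

**Lemma 1.** *Fix $t$ and $h>0$. Let numbers $z_{ij}\ge0$ with sum $W$ be given for the pairs $i\prec j$ with $i\le t<j$. There are at most $W/h$ thresholds $g$, each equal to $b_i$ for some $i$ with $\sum_jz_{ij}>0$, and amounts $\sigma_{ig},\rho_{jg}\ge0$, such that*

(a) *$\sigma_{ig}>0$ only if $b_i\le g$, and $\rho_{jg}>0$ only if $g<a_j$;*

(b) *$\sum_i\sigma_{ig}=\sum_j\rho_{jg}$ for each $g$;*

(c) *$\sum_g\sigma_{ig}\le\sum_jz_{ij}$ for each $i$, and $\sum_g\rho_{jg}\le\sum_iz_{ij}$ for each $j$;*

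(d) *$\sum_{i,g}\sigma_{ig}\ge W-h$.*

*If $z$ and $h$ are integral, so are $\sigma$ and $\rho$.*

**Proof.** Sort the pairs by $b_i$, and give them consecutive half-open subintervals of $(0,W]$ of lengths $z_{ij}$. Let $(i(u),j(u))$ be the pair whose subinterval contains $u$. For each integer $k\ge1$ with $kh<W$, put
$$g_k=b_{i(kh)},\qquad I_k=\big((k-1)h,\ \min\{kh,W-h\}\big].$$
The sets $I_k$ partition $(0,W-h]$, which is empty if $W\le h$. For $u\in I_k$ we have $u\le kh<u+h\le W$, and hence
$$b_{i(u)}\le g_k\le b_{i(u+h)}<a_{j(u+h)}.$$
Let $\sigma_{ig_k}$ be the length of $\{u\in I_k:i(u)=i\}$, and let $\rho_{jg_k}$ be the length of $\{u\in I_k:j(u+h)=j\}$. If thresholds coincide, add their amounts.

The displayed inequalities give (a). Each $k$ contributes the length of $I_k$ to both sides of (b). The sets $I_k$ are disjoint, and so are their translates by $h$, which gives (c). Their total length gives (d). For integral data, all interval endpoints are integers. $\square$

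### 2.3. A Block Formulation

Let $r\ge2$ be a power of two; it controls the accuracy. Let $R$ be the smallest power of two with $R\ge Br^2$, and let $K=R^p$ for some $p\in\{0,\dots,r-1\}$.

An *aligned interval* is a set $\{(k-1)2^s+1,\dots,k2^s\}$ with integers $k\ge1$ and $s\ge0$. Positions beyond $n$ hold no item. Aligned intervals of length $K$ are *blocks*, and those of length $RK$ are *superblocks*. A pair $i\prec j$ is *long* if its items lie in different superblocks.

Let $J$ be an aligned interval of length at least 2 inside a block $Q$. A gate $(t,g,\ell)$ *belongs to* $J$ if $t$ is the last position of the first half of $J$ and $g\in\{b_i:i\in Q\}$.

**Definition 3.** A *plan* for a block $Q$ gives each of its items a level, an *exit*, and an *entry*. The exit is "none," "outside," or a gate to which the item may send. The entry is "none," "outside," or a gate from which it may receive. Items of level $B$ have exit "none," and items of level 1 have entry "none." In addition:

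1. Each gate used belongs to an aligned interval $J\subseteq Q$, is used only by items of $J$, and has equally many senders and receivers.
2. At most $2rB$ of the gates used belong to any one interval.

The profit $w(P)$ of a plan $P$ is the total weight of its items whose exit is not "none."

Let $\mathrm{Out}(i,\ell)$ be the set of plans in which $i$ has level $\ell$ and exit "outside." Let $\mathrm{In}(j,\ell)$ be the set of plans in which $j$ has level $\ell+1$ and entry "outside." We use a variable $\lambda_P\ge0$ for each plan, and a variable $z_{ij\ell}\ge0$ for each long pair and each $\ell<B$:

$$\max\ \sum_Pw(P)\lambda_P \tag{2}$$
subject to
$$\sum_{P\text{ a plan for }Q}\lambda_P=1\qquad\forall Q, \tag{3}$$
$$\sum_jz_{ij\ell}=\sum_{P\in\mathrm{Out}(i,\ell)}\lambda_P\qquad\forall i,\ell, \tag{4}$$
$$\sum_iz_{ij\ell}=\sum_{P\in\mathrm{In}(j,\ell)}\lambda_P\qquad\forall j,\ell. \tag{5}$$

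This model has no links between different blocks of the same superblock. The resulting gap between the two scales is what will allow us to round it.

**Lemma 2.** *For some $p\in\{0,\dots,r-1\}$, the value of (2)–(5) is at least $W^*-2n/r$.*

**Proof.** Take an optimal linking. It has at most $n$ links. For each link, there is at most one $p$ for which it joins different blocks of the same superblock. Choose $p$ with at most $n/r$ such links, and delete them.

Keep all levels. For each long link $(i,j)$ of level $\ell$, set $z_{ij\ell}=1$ and mark the exit of $i$ and the entry of $j$ as "outside."

Every other link joins the two halves of a unique aligned interval $J$ inside a block. Fix $J$ and a level, and let $W$ be the number of corresponding links.

- If $W<r$, route each link $(i,j)$ through the gate of $J$ with that level and threshold $b_i$.
- If $W\ge r$, apply Lemma 1 with $h=\lfloor W/r\rfloor\ge W/(2r)$. This uses at most $2r$ gates, and at most $W/r$ tails lose their exit.

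Mark all unused exits and entries as "none." We now have a plan for every block, and together with $z$ these plans satisfy (3)–(5). Rerouting loses at most $n/r$ tails in total, and each weight is at most 1. $\square$

### 2.4. Column Generation

**Lemma 3.** *An optimal solution of (2)–(5) with polynomially many positive variables can be found in time $2^{O(Br^3\log^2(Br))}$ times a polynomial in the input size.*

**Proof.** The program is feasible and bounded. It has $O(nB)$ rows, with coefficients in $\{0,\pm1\}$. By the equivalence of separation and optimization (Grötschel et al. 1988), applied to the dual, it suffices to solve the pricing problem. The columns $z_{ij\ell}$ can be inspected one by one.

For a block $Q$, the reduced profit of a plan is a constant plus a sum over its items. Each term depends only on the level, exit, and entry of one item. We maximize this sum by dynamic programming.

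An *interface* for an aligned interval $J\subseteq Q$ lists at most $2rB$ gates of each aligned interval $J'$ with $J\subsetneq J'\subseteq Q$, and gives each listed gate a count in $\{0,\dots,K\}$. The interval $J$ lies on one side of each listed gate, so its items can use that gate in only one role. For each $J$ and each interface, we compute the best choice of levels, exits, and entries in $J$ such that:

- each listed gate is used by exactly the prescribed number of items;
- all other gates used belong to $J$ or its subintervals and satisfy conditions 1 and 2 of Definition 3.

For a single position, we try all choices. For a longer $J$, we choose at most $2rB$ gates belonging to $J$ and a count for each, and prescribe this count to both halves. We also split every count of the interface between the halves. The two halves are then independent subproblems. The answer is the value for $Q$ with the empty interface.

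At most $KB$ gates belong to an interval. Hence the number of interfaces, and the number of choices in one step, are each at most
$$\big(1+KB(K+1)\big)^{2rB(1+\log K)}.$$
Since $\log K\le r\log R=O(r\log(Br))$, this is $2^{O(Br^3\log^2(Br))}$. $\square$

### 2.5. Rounding Procedure

Constraints (4) and (5) outnumber the blocks, so a basic solution may be fractional in every block. We use Lemma 1 a second time to replace them by far fewer constraints than there are blocks.

**Lemma 4.** *From an explicitly given solution of (2)–(5) with value $L$, one can compute in polynomial time a linking with profit at least $L-3n/r$.*

**Proof.** Put $h=RK/(rB)$. For each superblock ending at a position $t<n$ and each level $\ell<B$, apply Lemma 1 to the numbers $z_{ij\ell}$ with $i$ in that superblock. These pairs are long, so they satisfy $i\le t<j$.

Let $\Gamma$ be the set of all resulting gates $(t,g,\ell)$, and write $\sigma_{i\gamma}$ and $\rho_{j\gamma}$ for the amounts at $\gamma\in\Gamma$. By (3) and (4), the $z_{ij\ell}$ sum to at most $n$. Therefore
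$$|\Gamma|\le\frac nh\le\frac n{rK}. \tag{6}$$
There are at most $Bn/(RK)$ applications of Lemma 1. Each loses an amount of at most $h$, so the total amount lost is at most $n/r$.

A *routed plan* is obtained from a plan by replacing each "outside" by "none" or by an admissible gate of $\Gamma$. For each block we define a distribution on routed plans. First choose $P$ with probability $\lambda_P$. If $P\in\mathrm{Out}(i,\ell)$, let $i$ send to each gate $\gamma$ of level $\ell$ with probability $\sigma_{i\gamma}/\sum_jz_{ij\ell}$, and give it exit "none" with the remaining probability. Treat entries in the same way, using $\rho_{j\gamma}/\sum_iz_{ij\ell}$. These probabilities are valid by Lemma 1(c).

Make all choices for $P$ with one common uniform number in $[0,1)$, assigning a subinterval to each outcome of each choice. The distribution then has polynomial support and can be listed.

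By (4) and (5), the expected numbers of senders and receivers of $\gamma$ are $\sum_i\sigma_{i\gamma}$ and $\sum_j\rho_{j\gamma}$. These are equal by Lemma 1(b). The expected total profit is at least $L-n/r$.

Now maximize profit in a linear program with a nonnegative variable for each listed routed plan. It has one equation of type (3) for each block, and one equation for each $\gamma\in\Gamma$ that balances senders and receivers. Its value is at least $L-n/r$. An optimal basic solution has at most as many positive variables as equations, and every block has at least one. Thus at most $|\Gamma|$ blocks have more than one positive variable.

Leave all items of these blocks unlinked. Every other block has a single routed plan. At each gate, inside a block or in $\Gamma$, link as many senders to receivers as possible. The result is a linking.

The discarded blocks contributed at most $K|\Gamma|$ to the profit. They also supplied at most $K|\Gamma|$ receivers, counted fractionally, so at most that many senders in other blocks remain unlinked. By (6), the loss is at most $2K|\Gamma|\le2n/r$. $\square$

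### 2.6. The Algorithm

**Algorithm GATE$(r)$:**

*Step 1.* For each $p=0,\dots,r-1$, solve (2)–(5) by Lemma 3.

*Step 2.* Turn each solution into a linking by Lemma 4.

*Step 3.* Output the paths of the most profitable linking.

Lemmas 2–4 give the following.

**Proposition 1.** *For every instance of the form (1), GATE$(r)$ finds a partition into pallets whose cost exceeds the minimum by at most $5n/r$. It is deterministic and runs in time $2^{O(Br^3\log^2(Br))}$ times a polynomial in the input size.*

**Theorem 1.** *For every $\varepsilon\in(0,1]$, the loading problem can be approximated within a factor $1+\varepsilon$ in deterministic time*
$$2^{O(B^4\varepsilon^{-3}\log^2(2B/\varepsilon))}\,n^{O(1)}.$$
*The same holds for mutual exclusion scheduling with $B$ processors on permutation graphs and on interval graphs.*

**Proof.** Use unit weights, and let $r$ be the smallest power of two with $r\ge5B/\varepsilon$. Since $\mathrm{OPT}\ge n/B$, we have $5n/r\le\varepsilon\,\mathrm{OPT}$. $\square$

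**Remark.** For fixed $\varepsilon$, the running time is polynomial as long as $B\le(\log n)^{1/5}$. It is quasi-polynomial for $B\le(\log n)^{O(1)}$.

Moonen and Spieksma (2006) also suggest charging a pallet the area of its largest item. The next theorem includes this objective.

**Theorem 2.** *Let the points have positive rational weights with $w_i\le w_j$ whenever $i\prec j$, and let a pallet cost its largest weight. For some function $f$, a partition of cost at most $1+\varepsilon$ times the minimum can be found in time $f(B,\varepsilon)$ times a polynomial in the input size.*

**Proof.** Let $T=\lceil5/\varepsilon\rceil$ and $k_i=\lfloor\log w_i\rfloor$. For $\theta\in\{0,\dots,T-1\}$, put item $i$ in class $\lfloor(k_i+\theta)/T\rfloor$. Cut the pallets of an optimal solution wherever the class changes.

Consecutive items $i\prec j$ of a pallet are separated for at most a fraction $(k_j-k_i)/T$ of the values $\theta$, at extra cost $w_i$. We have
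$$w_i(k_j-k_i)\le2\,(2^{k_j}-2^{k_i}),$$
and along a pallet the right-hand sides add up to at most twice its cost. So for some $\theta$, the optima of the classes add up to at most $1+2/T$ times the overall optimum.

After scaling, the weights of a class with $n'$ items lie in $[2^{-T},1]$, so its optimum is at least $2^{-T}n'/B$. Proposition 1 with $r\ge5\cdot2^TBT$ approximates it within $1+1/T$. We try all $\theta$ and note that $(1+2/T)(1+1/T)\le1+\varepsilon$. $\square$

## 3. A Lower Bound for Unbounded Pallet Size

Gates are useful because partial pallets with equally many items are interchangeable. When $B$ is large, the number of items on a partial pallet can carry information. We use this to simulate a system of constraints. Planar point sets can transport such information along order-preserving matchings, so we first need a hard system built from few of them.

### 3.1. Monotone Constraint Systems

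A matching between linearly ordered sets is *monotone* if it is the graph of a strictly increasing partial map.

**Definition 4.** A *$q$-monotone system* is a bipartite multigraph $(U,V,E)$ without isolated vertices, where $U$ and $V$ are linearly ordered and $E$ is partitioned into $q$ monotone matchings. Each vertex, or *variable*, $v$ has a nonempty domain $\Sigma_v$ of size at most $\Phi$. Each edge $e=uv$ has functions $f_{e,u}:\Sigma_u\to\{0,\dots,\Phi\}$ and $f_{e,v}:\Sigma_v\to\{0,\dots,\Phi\}$. An assignment $(a_v)$ *satisfies* $e$ if $f_{e,u}(a_u)=f_{e,v}(a_v)$.

We use four published results. In a *game*, two players each receive one of a random pair of questions and answer without communicating, after which a test accepts or rejects. The *value* is the largest acceptance probability that they can achieve.

**(F1)** For some $\eta>0$, it is NP-hard to distinguish satisfiable CNF formulas from those in which every assignment violates at least a fraction $\eta$ of the clauses. This holds when each clause has three distinct variables and each variable occurs in five clauses (Arora et al. 1998, Feige 1998).

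**(F2)** Any permutation of the vertices of the cube $\{0,1\}^k$ can be routed in $2k-1$ steps, where in each step every packet stays put or crosses one edge, and every vertex always holds one packet. The routing can be computed in time polynomial in $2^k$ (Beneš 1965).

**(F3)** If a game has value at most $1-\beta$ and answers of $l$ bits, then its $s$-fold parallel repetition has value at most $(1-\beta^3/6000)^{s/(2l)}$ (Raz 1998, Holenstein 2009).

**(F4)** There are constants $d$ and $\theta>0$ such that, for every sufficiently large $D$, one can construct in time polynomial in $D$ strictly increasing partial maps $\psi_1,\dots,\psi_d$ on $\{1,\dots,D\}$ with $|\bigcup_i\psi_i(X)|\ge(1+\theta)|X|$ whenever $|X|\le D/2$ (Bourgain and Yehudayoff 2013).

The following auxiliary lemma combines these results by standard techniques. Routing is used to impose structure on constraints by Dinur and Meir (2011), among others. The use of expanders to enforce consistency is due to Papadimitriou and Yannakakis (1991). Dvir and Wigderson (2010) show that replacement products preserve monotonicity.

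**Lemma 5.** *There are constants $q$ and $\mu>0$ with the following property. A formula as in (F1) can be turned in quasi-polynomial time into a $q$-monotone system with quasi-polynomial $\Phi$. If the formula is satisfiable, all edges can be satisfied. In the other case of (F1), every assignment violates at least $\mu|E|$ edges.*

**Proof.** We construct a sequence of games. Each has value 1 if the formula is satisfiable, because the players can answer according to a satisfying assignment. The rejection bounds below refer to the other case.

*A game on the cube.* Let the formula have $N$ clauses, with $N$ large, and choose $k$ with $N\le2^k<2N$. Place the clauses at distinct vertices of $\{0,1\}^k$, and do the same for the variables. The incidence graph is a union of five matchings. By (F2), we can join each clause to its variables by walks so that each vertex lies on at most $10k$ walks.

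Choose $x$ uniformly in the cube, and $h$ uniformly among the zero vector and the $k$ unit vectors. The questions are $x$ and $x\oplus h$. Each player gives truth values to the variables with a walk through the vertex asked. The test accepts if the answers agree on common variables and each satisfies the clause at its vertex, if there is one. Any two clauses can be satisfied together, so every pair of questions has an accepted pair of answers.

Suppose that given strategies fail on $F$ pairs of questions, and call the at most $2F$ vertices in these pairs *bad*. Give each variable the value that the first player reports at its own vertex. Along a walk without bad vertices, the reported value does not change. So every violated clause has a walk through a bad vertex, and $\eta N\le20kF$. The rejection probability is therefore at least $\eta/(40k(k+1))$.

By (F3), $s=O(k^7)$ repetitions reduce the value to at most $1/2$. Put $\kappa=ks$. The repeated game asks $x$ and $x\oplus h$, where $x$ is uniform in $\{0,1\}^\kappa$ and $h$ is independent and uniform in a set $H$ of size $(k+1)^s$.

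*A game on a cyclic group.* Let $M=(2\kappa)^\kappa$, and identify each $u\in\mathbb Z_M$ with its vector of $\kappa$ digits in base $2\kappa$. Choose $u\in\mathbb Z_M$, $h\in H$, and $b\in\{0,1\}^\kappa$ independently and uniformly. Let $z$ be the integer whose signed digits are the entries of $(b\oplus h)-b$. The questions are $u$ and $u+z\bmod M$.

If the vector $c=u-b$ lies in $\{0,\dots,2\kappa-2\}^\kappa$, the questions have digit vectors $c+b$ and $c+(b\oplus h)$. In that case we apply the repeated test for these two vectors reduced modulo 2. Otherwise we accept.

The first case has probability $(1-1/(2\kappa))^\kappa\ge1/2$. Given such a $c$, the pair $(b,h)$ is still uniform, and reduction modulo 2 is a bijection from $c+\{0,1\}^\kappa$ to the cube. Thus the players face the repeated game, and the new game rejects with probability at least $1/4$.

List the shifts, one for each pair $(h,b)$, as $z_1,\dots,z_D$. Let $\Sigma_{j,u}$ be the nonempty set of accepted answer pairs when $u$ and the $j$th shift are chosen.

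*The system.* Let $U$ and $V$ be copies of $\{1,\dots,D\}\times\{0,\dots,M-1\}$, ordered lexicographically. Variable $(j,u)$ has domain $\Sigma_{j,u}$. Join $(j,u)\in U$ to the following variables of $V$, where $\psi$ ranges over the maps of (F4) that are defined at $j$:

1. $(j,u)$, requiring equal pairs;
2. $(\psi(j),u)$, requiring equal first answers;
3. $(\psi(j),\,u+z_j-z_{\psi(j)}\bmod M)$, requiring equal second answers.

The edges of type 1 form a monotone matching. For each $\psi$, so do the edges of type 2. The edges of type 3 form two, according to whether or not $u+((z_j-z_{\psi(j)})\bmod M)\ge M$. Hence we can take $q=3d+1$. We have $|E|\le(2d+1)DM$, and $D$, $M$, and $\Phi=2^{20ks}$ are quasi-polynomial in $N$. Strategies that always win give an assignment that satisfies every edge.

Suppose that an assignment violates $F$ edges. Copy its values from $U$ to $V$. At most $(2d+1)F$ edges are now violated. Let the first player answer question $u$ with the most frequent first answer among the variables $(j,u)$. Every other first answer occurs on a set $X$ of at most $D/2$ indices $j$. By (F4), at least $\theta|X|$ violated edges of type 2 leave this set. Define the second player's answer to $u'$ in the same way, using the variables $(j,u'-z_j)$ and the edges of type 3.

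For all but at most $(2d+1)F/\theta$ pairs $(j,u)$, the two answers form the value of variable $(j,u)$ and are accepted. Hence $(2d+1)F/\theta\ge DM/4$, and we can take $\mu=\theta/(4(2d+1)^2)$. $\square$

### 3.2. Selectors

Fix a $q$-monotone system. Replace each edge $e=uv$, with $u\in U$, by two *wires* $e^+$ and $e^-$, and put
$$g_{e^\pm,u}=\pm f_{e,u},\qquad g_{e^\pm,v}=\mp f_{e,v}.$$
The edge is satisfied if and only if $g_{\omega,u}(a_u)+g_{\omega,v}(a_v)\le0$ for both of its wires $\omega$, and then both sums are zero. There are $m=2|E|$ wires, and they form $2q$ monotone matchings. In the intended solution, each wire is one pallet.

A *stack* is a set of points on a short increasing line segment. We represent each variable by a *selector* made of stacks. Encoding choices in the digits of sizes is familiar from bin packing; see, for example, Jansen et al. (2013).

Fix a variable $v$, and number its wires $k=0,\dots,c-1$, where $2\le c\le2q$. Indices are taken modulo $c$. Write $g_k$ for the function of wire $k$ at $v$. Since $\sum_kg_k(a)=0$ for each $a\in\Sigma_v$, there are integers $\delta_k(a)\in[0,2q\Phi]$ with
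$$\delta_{k+1}(a)-\delta_k(a)=g_k(a).$$

Let $\Lambda=\Phi+1$, and let $A>4q\Phi^2$ be an integer, called the *scale*. The selector has one *row* for each $a\in\Sigma_v$. Row $a$ consists of $c$ mutually incomparable stacks, where stack $k$ has $A\Lambda^k+\delta_k(a)$ points. Each row lies entirely below the next in the order $\prec$. To realize this in the plane, place the stacks of a row along a decreasing line and the rows along an increasing line. Define
$$\nu_k=(|\Sigma_v|-1)\Lambda^k+\Lambda^{(k+1)\bmod c},\qquad \tau_k=A\nu_k+\sum_a\delta_k(a).$$
Note that $\tau_k$ is nonnegative and at most the size of the selector.

In the *$a$-partition* of the selector, chain $k$ takes stack $k+1$ in row $a$ and stack $k$ in every other row. This chain has exactly $\tau_k+g_k(a)$ points.

**Lemma 6.** *If the selector is partitioned into chains $C_0,\dots,C_{c-1}$ with $|C_k|\le\tau_k+A/2$ for all $k$, then this is the $a$-partition for some $a\in\Sigma_v$.*

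**Proof.** A chain meets at most one of the $c$ stacks in a row. So each chain takes exactly one whole stack from each row. Let $\nu'_k$ be the sum of $\Lambda^l$ over the indices $l$ of the stacks in $C_k$. Then
$$A\nu'_k\le|C_k|\le A\nu_k+2q\Phi^2+A/2<A(\nu_k+1),$$
so $\nu'_k\le\nu_k$. Both $\sum_k\nu'_k$ and $\sum_k\nu_k$ equal $|\Sigma_v|\sum_k\Lambda^k$. Hence $\nu'_k=\nu_k$ for every $k$.

There are fewer than $\Lambda$ rows, so we can compare digits in base $\Lambda$. It follows that $C_k$ takes stack $k+1$ in exactly one row $a_k$, and stack $k$ in all other rows. In row $a_k$, chain $C_{k+1}$ cannot take stack $k+1$. Therefore $a_{k+1}=a_k$ for all $k$. $\square$

For variables in $V$ we use the scale $A_V=5q\Phi^2$. For variables in $U$ we use a scale $A_U$ equal to twice the size of the largest $V$-selector. We write $\tau_{\omega,v}$ for the number $\tau_k$ of wire $\omega$ at $v$. Let $Z$ be the size of the largest $U$-selector plus that of the largest $V$-selector.

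### 3.3. Construction of the Point Set

We first define orders $0,\dots,T$ of the wires, where $T=4q$. Let $\pi_t(\omega)\in\{1,\dots,m\}$ be the position of $\omega$ from the left in order $t$. Order 0 sorts the wires by their ends in $U$, and order $T$ by their ends in $V$. Each step from order $t-1$ to order $t$ will have a set $R_t$ of wires with the following property.

**Property 1.** The step preserves the order within $R_t$ and within its complement. A wire of $R_t$ that is to the right of a wire outside $R_t$ stays to its right.

Starting from order 0, move the $2q$ monotone matchings to the right end, one after another. These steps have Property 1, with $R_t$ the matching moved. Because the matchings are monotone, doing the same from order $T$ leads to the same final order. We append this second sequence in reverse, with $R_t$ the complement of the matching moved.

The point set consists of a sequence of *tiers*: the $U$-selectors in the order of $U$, then *layers* $0,\dots,T$, and then the $V$-selectors in the order of $V$. Layer $t$ has one stack $(t,\omega)$ for each wire, arranged in order $t$. Different members of a tier are incomparable. Each member of a later tier lies entirely above an interval $[\mathrm{lo},\mathrm{hi}]$ of members of the preceding tier, and is incomparable to the rest of that tier. The intervals are as follows.

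- Stack $(0,\omega)$ lies above the selector of the $U$-end of $\omega$.
- For $t\ge1$, stack $(t,\omega)$ has
$$\mathrm{lo}=\min\{\pi_{t-1}(\xi):\pi_t(\xi)\ge\pi_t(\omega)\},\qquad \mathrm{hi}=\max\{\pi_{t-1}(\xi):\pi_t(\xi)\le\pi_t(\omega)\}.$$
In particular, it lies above $(t-1,\omega)$.
- The selector of $v\in V$ lies above the stacks $(T,\omega)$ of its wires.

Along each tier, both lo and hi are nondecreasing. This allows a realization in the plane. First represent each member by one point. Suppose that the preceding tier consists of points $(x_p,y_p)$ with $x_p$ increasing and $y_p$ decreasing. Place the $k$th member of the next tier at
$$\big(x_{\mathrm{hi}}+k\zeta,\ \ y_{\mathrm{lo}}+(m+1-k)\zeta\big),$$
where $\zeta>0$ and $(m+1)\zeta$ is smaller than all earlier gaps between coordinates. The new points again form a decreasing sequence. Each dominates exactly its prescribed interval. Since that interval is nonempty and the preceding tier is an antichain, no point of that tier dominates it. Finally, replace each point by a sufficiently small copy of its stack or selector. Comparabilities between nonconsecutive tiers will play no role in the lower bound.

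It remains to choose the sizes of the stacks in the layers. For $1\le t\le T$, give the wires the distinct *keys*
$$\chi_t(\omega)=\begin{cases}m+\pi_{t-1}(\omega)&\text{if }\omega\in R_t,\\ m+1-\pi_{t-1}(\omega)&\text{otherwise.}\end{cases}$$
Put $Z_t=(Z+1)(2m)^{T-t}$ and $Y=2mZ_1+1$. Stack $(t,\omega)$ has
$$Y+Z_{t+1}\chi_{t+1}(\omega)-Z_t\chi_t(\omega)$$
points, where terms with index $0$ or $T+1$ are omitted. For a wire $\omega$ with ends $u$ and $v$, we add another $Z-\tau_{\omega,u}-\tau_{\omega,v}\ge0$ points to stack $(0,\omega)$. Finally, set
$$B=(T+1)Y+Z.$$

For constant $q$, the instance can be built in time polynomial in $m$ and $\Phi$. The sizes telescope along a wire, so the stacks $(0,\omega),\dots,(T,\omega)$ together have
$$B-\tau_{\omega,u}-\tau_{\omega,v} \tag{7}$$
points.

### 3.4. Analysis

Call a pallet *regular* if it contains a whole stack of every layer.

**Lemma 7.** *Suppose that a regular pallet contains $(0,\omega),\dots,(t-1,\omega)$ and $(t,\omega')$, where $t\ge1$ and $\omega'\ne\omega$. Then $\omega\notin R_t$ and $\omega'\in R_t$.*

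**Proof.** Let $(s,\omega_s)$ be the stack of the pallet in layer $s$, and put $\Delta_s=\chi_s(\omega_{s-1})-\chi_s(\omega_s)$. The pallet has at least $(T+1)Y+\sum_sZ_s\Delta_s$ points, so $\sum_sZ_s\Delta_s\le Z$. We have $\Delta_s=0$ for $s<t$, and $|\Delta_s|\le2m-1$ for all $s$. If $\Delta_t\ge1$, the sum would be at least
$$Z_t-(2m-1)\sum_{s>t}Z_s=Z+1.$$
Since the keys are distinct, it follows that $\chi_t(\omega')>\chi_t(\omega)$. This excludes the case $\omega\in R_t$, $\omega'\notin R_t$.

If both wires are in $R_t$, Property 1 shows that stack $(t,\omega')$ has $\mathrm{lo}=\pi_{t-1}(\omega')$. Then $\pi_{t-1}(\omega)\ge\pi_{t-1}(\omega')$. If neither is in $R_t$, the stack has $\mathrm{hi}=\pi_{t-1}(\omega')$, and $\pi_{t-1}(\omega)\le\pi_{t-1}(\omega')$. In both cases $\chi_t(\omega)\ge\chi_t(\omega')$, a contradiction. $\square$

**Lemma 8.** *If all edges can be satisfied, then $\mathrm{OPT}=m$. Conversely, if there is a solution with $m+x$ pallets, then some assignment violates at most $q^2\,2^{T+3}(T+1)\,x$ edges.*

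**Proof.** Each layer consists of $m$ incomparable stacks, so $\mathrm{OPT}\ge m$. Given a satisfying assignment, use the $a_v$-partition of the selector of each variable $v$. For every wire, join its stacks in the layers with its two selector chains. By (7), the resulting chain has $B+g_{\omega,u}(a_u)+g_{\omega,v}(a_v)=B$ points. These $m$ pallets cover all points.

Now take a solution with $m+x$ pallets. In a given layer, at most $x$ stacks are split among several pallets. So at least $m-x$ pallets contain a whole stack of that layer, and at most $2x$ do not. Hence at most $2(T+1)x$ pallets are irregular.

*Most wires stay on one pallet.* Call a wire *$t$-good* if one regular pallet contains its stacks in layers $0,\dots,t$. Let $\beta_t$ be the number of wires that are not $t$-good. Then $\beta_0\le2(T+1)x$.

By Lemma 7, every $(t-1)$-good wire in $R_t$ is $t$-good. If some other $(t-1)$-good wire is not $t$-good, its pallet takes the stack $(t,\omega')$ of a wire $\omega'\in R_t$. Then $\omega'$ is not $t$-good, and therefore not $(t-1)$-good. Different pallets take different stacks. Thus $\beta_t\le2\beta_{t-1}$, and $\beta_T\le2^{T+1}(T+1)x$.

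*Most selectors choose a value.* Call a variable *sound* if all its wires are $T$-good and its selector meets no irregular pallet. A pallet meets at most one selector on each side. So the number of unsound variables is at most
$$2\beta_T+4(T+1)x\le2^{T+3}(T+1)x.$$

A regular pallet that meets a selector must contain, in the adjacent layer, the stack of one of that selector's wires. Hence the selector of a sound variable is partitioned among the pallets of its own wires.

Let $\omega$ be a $T$-good wire with ends $u$ and $v$, and let $s_{\omega,u}$ and $s_{\omega,v}$ be the numbers of points that its pallet takes from their selectors. By (7),
$$(s_{\omega,u}-\tau_{\omega,u})+(s_{\omega,v}-\tau_{\omega,v})\le0. \tag{8}$$

Let $u\in U$ be sound. For each of its wires, (8) gives
$$s_{\omega,u}\le\tau_{\omega,u}+\tau_{\omega,v}\le\tau_{\omega,u}+A_U/2.$$
By Lemma 6, there is a value $a_u$ with $s_{\omega,u}=\tau_{\omega,u}+g_{\omega,u}(a_u)$ for all its wires.

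Next, let $v\in V$ be sound, with only sound neighbors. Now (8) gives
$$s_{\omega,v}\le\tau_{\omega,v}+\Phi\le\tau_{\omega,v}+A_V/2,$$
so Lemma 6 provides a value $a_v$ in the same way. Inequality (8) then reads $g_{\omega,u}(a_u)+g_{\omega,v}(a_v)\le0$ for every wire at $v$. Hence all edges at $v$ are satisfied.

Give the remaining variables arbitrary values. The $V$-end of a violated edge is unsound or has an unsound neighbor. Since all degrees are at most $q$, each unsound variable accounts for at most $q^2$ violated edges. $\square$

**Theorem 3.** *There is a constant $\varepsilon_0>0$ with the following property. If the loading problem with $B$ part of the input can be approximated within $1+\varepsilon_0$ in deterministic quasi-polynomial time, then every problem in NP can be solved in deterministic quasi-polynomial time. For each fixed $\alpha>0$, this remains true for instances with $B\le2^{(\log n)^\alpha}$.*

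**Proof.** Apply Lemma 5 and the construction above to a formula as in (F1). This takes quasi-polynomial time. If the formula is satisfiable, then $\mathrm{OPT}=m$. In the other case, every assignment violates at least $\mu m/2$ edges, so Lemma 8 gives
$$\mathrm{OPT}\ge(1+2\varepsilon_0)m,\qquad\text{where }\ \varepsilon_0=\frac{\mu}{q^2\,2^{T+5}(T+1)}.$$
A $(1+\varepsilon_0)$-approximation distinguishes the two cases, and quasi-polynomial bounds are closed under composition.

For the last statement, place $2^{\lceil(\log B)^{1/\alpha}\rceil}$ mutually incomparable copies of the instance along a decreasing line. This multiplies OPT by the number of copies, leaves $B$ unchanged, and keeps the size quasi-polynomial. $\square$

## 4. Conclusion

For every fixed $B$, the loading problem can be approximated arbitrarily well in polynomial time, whatever the clique width, both for the number of pallets and for their total area. The reason is that links between distant items can be routed through very few gates, after which a basic LP solution is integral on almost all blocks. The constants in the running time are large, and we have not implemented the scheme.

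The size of $B$ decides whether such a scheme exists. There is a quasi-polynomial scheme when $B$ is polylogarithmic in $n$. There is none when $B$ may be as large as $2^{(\log n)^\alpha}$, unless NP has quasi-polynomial algorithms. The constant $\varepsilon_0$ in this lower bound is very small, and we leave open whether a constant ratio below 2 can be achieved in polynomial time for unrestricted $B$.
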